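# GAUSSIAN WHITE NOISE FROM MARTINGALE NONLINEAR REGRESSION WITH UNKNOWN ERROR LAWS: A SHARP SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression in $p$ variables with martingale difference errors. The errors have conditional variance one and bounded conditional moments of order $2+\delta$, and their laws are otherwise unknown. The predictors may depend on past errors, and their dependence is restricted only by a covariance bound. The regression function lies in a Hölder ball of order $s$ on a cube, where the design density and the variance function are known and bounded away from zero and infinity. We prove that a single randomization turns the data into Gaussian white noise at the same noise level, with uniformly vanishing error in total variation, if and only if
$$s>\frac p2+\frac p{2\delta}.$$
Above this threshold, every white noise procedure can be applied to the time series with asymptotically unchanged risk, for every bounded loss. With four moments and further Hölder conditions, the design density and the variance function may be unknown.

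*Key words and phrases*: Le Cam deficiency, martingale differences, nonlinear time series, least favourable model, stochastic localization, confidence bands.

## 1. Introduction

Lu (1999) showed that local polynomial estimators in a nonlinear time series regression have the same pointwise limit laws as under independent sampling. His probabilistic assumptions are a martingale structure, $2+\delta$ conditional moments, and a condition on the bivariate laws of the predictors, which he suggested may be minimal. He also wanted simultaneous bands for partial derivatives, which pointwise limits do not provide. We ask whether these few assumptions carry the whole of the Gaussian theory, including bands, tests, adaptive procedures and minimax risks.

The natural language for this question is Le Cam's comparison of experiments. Regression with normal errors is asymptotically equivalent to white noise when $s>p/2$; see Brown and Low (1996), Brown *et al.* (2002) and Reiß (2008). Grama and Nussbaum (2002) treat independent responses from a known regular family. Grama and Neumann (2006) prove local equivalence of regression and first-order autoregression, for $s>5/2$ and a known smooth innovation density. All of these results compare likelihoods. Lu's model has no specified likelihood: the errors may be discrete or skewed, and their law may change with the past and with the regression function.

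Less is known for unknown error laws. Cai and Zhou (2009) obtain a Gaussian experiment from bin medians when the errors are i.i.d. with a symmetric density, at a noise level set by that density at zero. Strong approximations, such as those of Neumann and Kreiss (1998) and Cattaneo *et al.* (2022), allow dependence. They approximate given statistics in a given norm, and so do not transfer arbitrary procedures.

In Section 2 we determine exactly when Lu's class can be reduced to white noise. To our knowledge, the positive half is new even for i.i.d. observations. The negative half shows that, for every finite number of moments, the threshold lies strictly above the classical value $p/2$. Section 3 treats an unknown design density and variance function, and returns to partial derivatives.

The data are $(X_{i-1},Y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, with
$$Y_i=m(X_{i-1})+\nu^{1/2}(X_{i-1})\varepsilon_i. \tag{1.1}$$
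Inference concerns $m$ on $\mathcal X=[0,1]^p$. Fix $\delta>0$ and $K>1$. We assume the following.

(A) $X_i$ and $\varepsilon_i$ are adapted to a filtration $\{\mathcal F_i\}$, with $E(\varepsilon_i\mid\mathcal F_{i-1})=0$ and $E(\varepsilon_i^2\mid\mathcal F_{i-1})=1$.

(B) $E(|\varepsilon_i|^{2+\delta}\mid\mathcal F_{i-1})\le K$.

(C) On $\mathcal X$, all $X_i$ have the same density $f$, and $K^{-1}\le f,\nu\le K$. For every interval $I$ of indices and every bounded measurable $u$ vanishing off $\mathcal X$,
$$\operatorname{Var}\sum_{i\in I}u(X_i)\le K|I|\int u^2f. \tag{1.2}$$

Conditions (A) and (B) are Lu's, with a nonrandom bound in (B). For stationary predictors with bivariate densities $f_j$, he assumes $\sum_j|f_j(x,x')-f(x)f(x')|\le C_0$. The absolute autocovariances of $u(X_i)$ at positive lags then sum to at most $C_0(\int|u|)^2$, so (1.2) holds after enlarging $K$. It also holds when the maximal correlations between $X_i$ and $X_{i+j}$ are summable. This includes stationary uniformly ergodic autoregressions, whose overlapping lag vectors need not have joint densities. No mixing condition is imposed.

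## 2. Reduction to white noise

Let $\Theta$ be the Hölder ball of order $s$ and radius $K$ on $\mathcal X$. Thus derivatives up to order $s_0=\lceil s\rceil-1$ are bounded by $K$, and those of order $s_0$ are $(s-s_0)$-Hölder with constant $K$. For given $f$ and $\nu$, let $\mathcal P_n(m)$ consist of all laws of the data satisfying (1.1) and (A)–(C) whose regression function equals $m$ on $\mathcal X$.

Put $w=f/\nu$ and $H=L^2(\mathcal X,w\,dx)$, with norm $\|\cdot\|$. *White noise of intensity* $T$ is the Gaussian process $\{Z(u):u\in H\}$ with mean $T\langle m,u\rangle$ and covariance $T\langle u,u'\rangle$. Its law is denoted by $W_T(m)$. Observing it amounts to observing
$$dY(x)=m(x)\,dx+\{\nu(x)/(Tf(x))\}^{1/2}\,dB(x).$$

Intensities add when independent white noises are added. Conversely, by sufficiency, a white noise can be split into independent parts with prescribed intensities without knowledge of $m$. Also,
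$$\|W_T(m)-W_T(m')\|_{TV}\le T^{1/2}\|m-m'\|. \tag{2.1}$$
All distances between laws are in total variation. The constants $c,C>0$ depend only on $p,s,\delta,K$.

### 2.1 *The threshold*

Define
$$\Delta_n=\inf_\Lambda\ \sup_{m\in\Theta}\ \sup_{P\in\mathcal P_n(m)}\|\Lambda P-W_n(m)\|_{TV},\qquad s_*=\frac p2+\frac p{2\delta},$$
where $\Lambda$ ranges over randomizations, that is, Markov kernels. A kernel may use $f$, $\nu$ and the constants of the model. It may not use $m$, the error laws, or the mechanism generating the predictors.

**THEOREM 1.** (i) *If $s>s_*$, then $\Delta_n\le Cn^{-c}$.*

(ii) *If $0<s\le s_*$, then $\liminf_n\Delta_n>0$. This remains true when the class is restricted to i.i.d. pairs $(X_{i-1},Y_i)$.*

*Remark 1.* If the errors have bounded conditional moments of every order, part (i) applies to every $s>p/2$. In part (ii) the conditional error law depends on the predictor. We do not claim that $s>s_*$ is necessary for i.i.d. errors independent of the design.

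### 2.2 *Minimax risks*

Individual members of the class can be far more informative than white noise. For the class as a whole, white noise is least favourable.

**THEOREM 2.** *Let $s>s_*$, and let $K$ be large enough that standard normal errors satisfy* (B). *For every action space and every loss with values in $[0,1]$ depending on $m\in\Theta$ and the action, the minimax risks over $\bigcup_m\mathcal P_n(m)$ and over $\{W_n(m):m\in\Theta\}$ differ by at most $Cn^{-c}$.*

*Remark 2.* Randomized procedures are allowed, and the decision problem may depend on $n$. We do not optimize $c$, and we make no claim that our kernel is efficient to compute.

### 2.3 *Proof of Theorem 1*

For use in Section 3, the construction employs nonrandom working versions $\tilde f,\tilde\nu$ of $f,\nu$. They take values in $[K^{-1},K]$ and satisfy
$$\|\tilde f-f\|_\infty+\|\tilde\nu-\nu\|_\infty\le\lambda\le1 .$$
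The space $H$ and the laws $W_T$ are then formed with $w=\tilde f/\tilde\nu$. We allow $\lambda>0$ only when $\delta>1$. For Theorems 1 and 2, take $\lambda=0$.

The key lemma says that a white noise can absorb a somewhat smaller block of observations and gain its full intensity. It is proved in Subsections 2.4 and 2.5.

**LEMMA 1.** *Let $s>s_*$, let $T$ be large, and let $1\le N\le T/(\log T)^8$. There is a randomization with the following property. Suppose that $N$ observations satisfy* (1.1) *and* (A)–(C) *with $m\in\Theta$, and that $Z\sim W_{2T}(m)$ is independent of $\mathcal F_N$. From these the randomization produces $Z^+$ such that the joint law of $(\mathcal F_0,Z^+)$ is within*
$$CT^{-c}+C\lambda T^{p/(4s+2p)}(\log T)^C$$
*of $P|_{\mathcal F_0}\otimes W_{2T+N}(m)$.*

We use the following approximation spaces. At level $\ell\ge0$, divide $\mathcal X$ into $k_\ell=2^{p\ell}$ dyadic cubes. Let $H_\ell$ consist of the functions that are polynomials of degree at most $s_0$ on each cube. Let $P_\ell$ be the orthogonal projection of $H$ onto $H_\ell$, with $P_{-1}=0$.

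For a cube $Q$ of level $\ell$, let $\psi_Q:Q\to\mathbb R^D$ be a polynomial basis, orthonormal for $k_\ell w\,dx$ and extended by zero. Put $\Psi_Qu=k_\ell\langle\psi_Q,u\rangle$. Then $P_\ell u=\psi_Q\cdot\Psi_Qu$ on $Q$, and $\sum_Q\Psi_Q^*\Psi_Q=k_\ell P_\ell$. Since $w$ is bounded above and below, equivalence of norms on polynomials gives $|\psi_Q|\le C$. Hence
$$|\Psi_Qu|\le C\sup_Q|u|,\qquad\text{and}\qquad \sum_Q\sup_Q|u|^2\le Ck_\ell\|u\|^2\quad\text{for }u\in H_\ell. \tag{2.2}$$
In particular, the $P_\ell$ are uniformly bounded in the supremum norm. Taylor's formula gives $\|m-P_\ell m\|_\infty\le Ck_\ell^{-s/p}$ on $\Theta$.

**PROOF OF THEOREM 1(i).** Take $k_\ell\asymp n^{p/(2s+p)}$ and an orthonormal basis $\{u_j\}$ of $H_\ell$. Let $\tilde m\in H_\ell$ have coefficients $n^{-1}\sum_i(u_j/\tilde\nu)(X_{i-1})Y_i$. By (A) and (C),
$$E\|\tilde m-m\|^2\le C(k_\ell/n+k_\ell^{-2s/p}+\lambda^2)\le C(n^{-1/2}+\lambda^2).$$

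Put $T_0=n^{p/(4s+2p)}\le n^{1/4}$ and simulate $Z_0\sim W_{2T_0}(\tilde m)$. By (2.1), the law of $(\mathcal F_n,Z_0)$ is within $CT_0^{1/2}(n^{-1/4}+\lambda)$ of $P|_{\mathcal F_n}\otimes W_{2T_0}(m)$.

Now absorb the data *backwards in time*. Starting from $t_0=n$, set
$$N_j=\min\{t_j,\lfloor T_j/(\log T_j)^8\rfloor\},\qquad t_{j+1}=t_j-N_j,\qquad 2T_{j+1}=2T_j+N_j,$$
until time $0$ is reached. Obtain $Z_{j+1}$ by applying Lemma 1 to $Z_j$ and the observations with $t_{j+1}<i\le t_j$.

Suppose the law of $(\mathcal F_{t_j},Z_j)$ is within $\epsilon$ of $P|_{\mathcal F_{t_j}}\otimes W_{2T_j}(m)$. The same then holds for $j+1$, with $\epsilon$ increased by the error in Lemma 1. At most $C(\log T)^8$ of the $T_j$ lie in any interval $[T,2T]$, so the total error is at most
$$Cn^{-c}+C\lambda n^{p/(4s+2p)}(\log n)^C. \tag{2.3}$$
The final intensity is $n+2T_0$, and splitting reduces it to $n$. □

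The converse combines rare outliers, as in lower bounds for mean estimation (Devroye *et al.* (2016)), with a sign-guessing problem of the kind used by Ray and Schmidt-Hieber (2018).

**PROOF OF THEOREM 1(ii).** Let $\kappa=\tau n^{-1/2}$, where $\tau>0$ is small and fixed. Constants below do not depend on $\tau$. Divide $\mathcal X$ into $k\asymp\kappa^{-p/s}$ equal cubes. Place inside each a rescaled copy $\chi_j$ of a fixed smooth bump bounded by one. If the constant in $k$ is small enough, then
$$m_\sigma=\kappa\sum_j\sigma_j\chi_j\in\Theta\qquad\text{for all }\sigma\in\{-1,1\}^k .$$

Take i.i.d. predictors with density $f$ on $\mathcal X$, and uninformative responses off $\mathcal X$. At $x\in\mathcal X$, write $u=m_\sigma(x)/\nu^{1/2}(x)$ and $q=M\kappa^{(2+\delta)/(1+\delta)}$. Let $Y/\nu^{1/2}(x)$ equal the outlier $u/q$ with probability $q$. Otherwise let it equal $\pm y_0(x)$ with a fair sign, where
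$$(1-q)y_0^2=1+u^2-u^2/q .$$
This variable has mean $u$ and variance one. Since $u^2/q\to0$, its central moment of order $2+\delta$ is at most $1+o(1)+K^{1+\delta/2}M^{-1-\delta}$. Thus (A)–(C) hold for a large fixed $M$ and all large $n$. Note that $y_0$ does not depend on $\sigma$.

Give $\sigma$ the uniform prior. Call a guess $\hat\sigma\in\{-1,1\}^k$ successful if $\sum_j\hat\sigma_j\sigma_j>0$. Reveal which observations are outliers, and reveal $\sigma_j$ for the cubes containing them. Given all this and the data, the other signs remain independent and fair.

If there are $O$ outliers, $\sum_j\hat\sigma_j\sigma_j$ is therefore stochastically at most $2O$ plus an independent sum of $k$ fair signs. Every guess succeeds with probability at most
$$\tfrac12+Cnq\,k^{-1/2}\le\tfrac12+Cn\kappa^{\frac{2+\delta}{1+\delta}+\frac p{2s}}\le\tfrac12+C\tau^2,$$
because $s\le s_*$ means $p/(2s)\ge\delta/(1+\delta)$.

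In white noise, take $\hat\sigma_j=\operatorname{sign}Z(\chi_j)$. These guesses are correct independently, with probabilities $\Phi(\tau\|\chi_j\|)\ge\frac12+c\tau k^{-1/2}$. By the central limit theorem, the success probability has lower limit at least $\Phi(c\tau)$. Hence
$$\liminf_n\Delta_n\ge\Phi(c\tau)-\tfrac12-C\tau^2,$$
which is positive for small $\tau$. □

### 2.4 *Proof of Lemma 1*

We collect the observations into small packs. The sum from each pack is completed to a nearly Gaussian vector by a piece borrowed from the white noise. That piece carries signal, so no intensity is wasted on artificial noise. The amount borrowed is random, and a linear map corrects what remains of the white noise.

Two general lemmas are needed. Both are proved in the Appendix.

**LEMMA 2.** *For $\alpha$ in a finite set, let $\rho_i^\alpha$, $0\le i\le N$, be adapted positive probability densities on a ball in $\mathbb R^D$, with $\rho_0^\alpha$ nonrandom. Suppose that at step $i$ only the density with a predictable index $\alpha_i$ can change, and that*
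$$E\{\rho_i^{\alpha_i}(z)\mid\mathcal F_{i-1}\}=\rho_{i-1}^{\alpha_i}(z)\{1+d_i(z)\}$$
*with $d_i$ bounded. Given $\mathcal F_N$, draw $z_\alpha\sim\rho_N^\alpha$ independently. Then the Kullback–Leibler divergence of the law of $(\mathcal F_0,(z_\alpha))$ from $P|_{\mathcal F_0}\otimes\bigotimes_\alpha\rho_0^\alpha$ is at most*
$$E\sum_\alpha\Big(\sum_{i:\alpha_i=\alpha}\|d_i\|_\infty\Big)^2 .$$

The next lemma is a block version of the triangular whitening of Reiß (2008).

**LEMMA 3.** *Let $J,J'$ be symmetric operators on $H_L$ with spectra in $[T/2,2T]$. Suppose $J'$ acts as a scalar on the range of each $P_\ell-P_{\ell-1}$. There is an invertible linear map, not depending on $g\in H_L$, that carries $\mathcal N(Jg,J)$ to within*
$$10\,T^{-1/2}\sum_{\ell=0}^L\|P_\ell(J-J')g_\ell\|$$
*of $\mathcal N(J'g,J')$. Here $g_\ell=(P_\ell-P_{\ell-1})g$.*

*Step 1: parameters.* The condition $s>s_*$ is exactly what allows us to fix $a$ with
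$$\frac1{1+\delta}<a<1-\frac p{2s}.$$
Put
$$R=\log T,\quad v=T^a,\quad b=v^{1/2}R^{-3},\quad r=Rv^{-1/2},\quad \eta=RT^{-s/(2s+p)},$$
and
$$\beta^2=Tv^{-1-\delta}+T(v/T)^{2s/p}+v\eta^2+v^{1/2}T\eta^4+T\eta^2\lambda^2. \tag{2.4}$$

The first two terms are $O(T^{-c})$ by the choice of $a$. So are the next two, because
$$a<\frac{2s}{2s+p},\qquad \frac a2<\frac{2s-p}{4s}<\frac{2s-p}{2s+p}.$$
Write $\lesssim$ for an inequality up to a factor $CR^C$. It suffices to achieve an error $\lesssim\beta$.

*Step 2: centring.* Split the white noise into two parts of intensity $T$. Project the first onto $H_\ell$ with $k_\ell\asymp T^{p/(2s+p)}$, and divide by $T$. Outside an event of probability $1/T$, the resulting estimate has uniform error at most $Ck_\ell^{-s/p}+C(k_\ell R/T)^{1/2}$. An almost nearest element $\hat m$ of a countable dense subset of $\Theta$ then satisfies $\|\hat m-m\|_\infty\le\eta$.

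Condition on a value of the first part for which this bound holds. Then $g=m-\hat m$ is nonrandom, and the law of the observations is unchanged. Subtracting $T\langle\hat m,\cdot\rangle$ from the second part gives $Z\sim W_T(g)$. It is enough to produce $W_{T+N}(g)$, approximately independent of $\mathcal F_0$. We then restore the drift $\hat m$ and add back the first part.

Let $g_\ell=(P_\ell-P_{\ell-1})g$ and $\eta_\ell=\min(\eta,k_\ell^{-s/p})$. Since $s>p/2$,
$$\|g_\ell\|_\infty+\|g-P_\ell g\|_\infty\le C\eta_\ell,\qquad k_\ell\eta_\ell^2\le\eta^{2-p/s}\lesssim T\eta^4. \tag{2.5}$$

*Step 3: packs.* Let $L$ be the largest integer with $(L+1)k_Lv\le T/4$, so that $k_L\ge cT/(vR)$. Give each cube $Q$ of level $\ell\le L$ a list of $k_L/k_\ell$ packs, each with room for $\lfloor b^2\rfloor$ observations. For a pack $\alpha$ of $Q$, write $\psi_\alpha=\psi_Q$, $\Psi_\alpha=\Psi_Q$ and $\theta_\alpha=\Psi_\alpha g$. Then $|\theta_\alpha|\le C\eta$, there are at most $T/v$ packs, and
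$$v\sum_\alpha\Psi_\alpha^*\Psi_\alpha=vk_L\sum_{\ell=0}^LP_\ell\le\frac T4I. \tag{2.6}$$

Ignore observations with $X_{i-1}\notin\mathcal X$, and take the others in time order. For each, find the smallest cube containing $X_{i-1}$ that still has room, and put the observation in its first available pack $\alpha_i$. This index is predictable.

Let $N_Q$ count the predictors in a cube $Q$ of level $\ell$. The packs of $Q$ have total capacity at least $cT/(R^7k_\ell)$. For large $T$ this exceeds $EN_Q+N/k_\ell$. In particular, level $0$ never overflows. Let $O_Q$ count the observations in $Q$ that are placed at levels below $\ell$. Then
$$O_Q\le|N_Q-EN_Q|,\qquad O_Q\le(k_\ell/N)(N_Q-EN_Q)^2 .$$
Summing over the cubes of level $\ell$ and using (1.2),
$$E\sum_QO_Q^2\le CN,\qquad E\sum_QO_Q\le Ck_\ell. \tag{2.7}$$

Let $y_i$ be $\{Y_i-\hat m(X_{i-1})\}/\tilde\nu^{1/2}(X_{i-1})$ clipped to $[-b,b]$. Put
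$$\phi_i=\frac{\psi_{\alpha_i}}{\tilde\nu^{1/2}}(X_{i-1}),\qquad e_i=\frac g{\tilde\nu^{1/2}}(X_{i-1})-\theta_{\alpha_i}\cdot\phi_i,\qquad G=\sum_i\Psi_{\alpha_i}^*\phi_i\phi_i^T\Psi_{\alpha_i}.$$
An observation placed at level $\ell$ has $|e_i|\le C\eta_\ell$. By (2.5) and (2.7),
$$E\sum_ie_i^2\le CN\eta_L^2+C\sum_{\ell<L}k_{\ell+1}\eta_\ell^2\lesssim\beta^2. \tag{2.8}$$
We also have, for every $\ell\le L$,
$$E\|P_\ell(G-NI)g_\ell\|^2\le C(Nk_\ell+N^2\lambda^2)\eta_\ell^2\lesssim T\beta^2. \tag{2.9}$$

To prove (2.9), let $u\in H_\ell$. Packs at levels below $\ell$ have $\Psi_\alpha g_\ell=0$. On the cubes of the other packs, both $u$ and $g_\ell$ are polynomials. So $\langle u,Gg_\ell\rangle$ is the sum of $(ug_\ell/\tilde\nu)(X_{i-1})$ over the observations placed at levels at least $\ell$.

The sum over all observations has mean $N\langle u,g_\ell\rangle+O(N\lambda\eta_\ell\|u\|)$ and variance at most $CN\eta_\ell^2\|u\|^2$. We add these variances over an orthonormal basis of $H_\ell$, which has $Dk_\ell$ elements. By (2.2), the omitted observations contribute at most $C\eta_\ell\|u\|(k_\ell\sum_QO_Q^2)^{1/2}$. Now (2.7) gives (2.9).

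Call a random pair $(\xi,A)$, with $\xi\in\mathbb R^D$ and $0\le A\le2vI$, *admissible* if
$$E\exp(\theta\cdot\xi-\theta^TA\theta/2)=1\qquad\text{for all }\theta\in\mathbb R^D .$$
Its *$\theta$-tilt* is the law that has this exponential as its density. The next lemma is proved in Subsection 2.5.

**LEMMA 4.** *Using only the $\phi_i$ and $y_i$, one can attach to each pack a vector $S_\alpha$ and the law of an admissible pair so that the following holds. Given $\mathcal F_N$, draw the pairs $(\xi_\alpha,A_\alpha)$ independently from their $\theta_\alpha$-tilts, and put*
$$z_\alpha=S_\alpha+\xi_\alpha,\qquad \Xi_\alpha=vI-A_\alpha-\sum_{i:\alpha_i=\alpha}\phi_i\phi_i^T .$$

(a) *The law of $(\mathcal F_0,(z_\alpha))$ is at distance $\lesssim\beta$ from $P|_{\mathcal F_0}\otimes\bigotimes_\alpha\mathcal N(v\theta_\alpha,vI)$.*

(b) *There is an event $\Omega$ of probability at least $1-1/T$ such that, for all $\ell\le L$,*
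$$E\,1_\Omega\Big\|P_\ell\sum_\alpha\Psi_\alpha^*\Xi_\alpha\Psi_\alpha g_\ell\Big\|^2\lesssim T\beta^2 .$$

*Step 4: the randomization.* The $\theta_\alpha$ are unknown, but the white noise lets us draw from the tilts. Identify the restriction of $Z$ to $H_L$ with a vector $Z_L\sim\mathcal N(T\bar g,TI)$, where $\bar g=P_Lg$.

Given the observations, define a reference law that does not involve $g$. The pairs are independent and untilted. Given the pairs, set
$$J=TI-\sum_\alpha\Psi_\alpha^*A_\alpha\Psi_\alpha,\qquad Z'\sim\mathcal N(0,J),\qquad Z_L=\sum_\alpha\Psi_\alpha^*\xi_\alpha+Z' .$$
By (2.6), $TI/2\le J\le TI$. Admissibility gives $E\exp\langle u,Z_L\rangle=\exp(T\|u\|^2/2)$, so $Z_L\sim\mathcal N(0,TI)$ under the reference law.

Our randomization draws the pairs and $Z'$ from their reference conditional law given the observed $Z_L$. The resulting joint law has density
$$e^{\langle\bar g,Z_L\rangle-T\|\bar g\|^2/2}=e^{\langle\bar g,Z'\rangle-\langle\bar g,J\bar g\rangle/2}\prod_\alpha e^{\theta_\alpha\cdot\xi_\alpha-\theta_\alpha^TA_\alpha\theta_\alpha/2}$$
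with respect to the reference law. So the pairs are distributed as in Lemma 4. Given them and $\mathcal F_N$, we have $Z'\sim\mathcal N(J\bar g,J)$.

Put $J'=(T+N)I-vk_L\sum_\ell P_\ell$, and apply the map of Lemma 3 to $Z'$, obtaining $Z''$. Observe that
$$J-J'=G-NI+\sum_\alpha\Psi_\alpha^*\Xi_\alpha\Psi_\alpha .$$
By (2.9) and Lemma 4(b), at a cost $\lesssim\beta$ we may regard $Z''$ as $\mathcal N(J'\bar g,J')$ and independent of $(\mathcal F_N,(z_\alpha))$. By Lemma 4(a) and (2.6), at a further cost $\lesssim\beta$ the vector
$$Z''+\sum_\alpha\Psi_\alpha^*z_\alpha$$
is $\mathcal N((T+N)\bar g,(T+N)I)$ and independent of $\mathcal F_0$.

The restriction of $Z$ to $H_L^\perp$ is independent of everything used so far. Add to it a centred white noise of intensity $N$. By (2.1), the missing drift costs at most $N^{1/2}\|g-\bar g\|\lesssim\beta$. This proves Lemma 1. □

### 2.5 *Proof of Lemma 4*

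Call a quantity *negligible* if it is $O(T^{-j})$ for every $j$. Let $\mathbb B$ be the ball of radius $Rv^{1/2}$ about the origin of $\mathbb R^D$. Write $E_i=E(\cdot\mid\mathcal F_{i-1})$, and drop the index $\alpha$ when one pack is considered. For large $T$,
$$rb=R^{-2},\qquad b^{-1-\delta}\le T^{-1/2}\le\eta,\qquad Rv^{1/2}\eta\le T^{-c}.$$
By (A) and (B),
$$E_iy_i=\theta\cdot\phi_i+e_i+O(b^{-1-\delta})=O(\eta),\qquad E_iy_i^2=1+O(\lambda+\eta^2+b^{-\delta}). \tag{2.10}$$

We use the inequality of Freedman (1975). A martingale started at zero, with increments bounded by $M$ and total conditional variance at most $\sigma^2$, ever exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2\sigma^2+2Mx)\}$.

Each pack processes its observations in time order until a stopping condition is met. It is then *frozen* and ignores the rest. Sums below run over processed observations, and $d_i=0$ for the others. Let $\Omega$ be the event that no pack is frozen.

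**The case $\delta\le1$.** Here $\lambda=0$. It suffices to complete the conditional variance by a Gaussian vector, a standard device in martingale limit theory. Keep the running values
$$S=\sum y_i\phi_i,\qquad V=vI-\sum\phi_i\phi_i^T\ge vI/2,$$
and freeze the pack once $|S|>v^{1/2}=R^3b$. The increments of $S$ are $O(b)$, its total conditional variance is $O(b^2)$, and its total drift is $O(b^2\eta)=o(b)$. Freezing therefore has negligible probability.

With the final values, take $A=V$ and $\xi\sim\mathcal N(0,V)$. This pair is admissible. On $\Omega$ we have $\Xi=0$, which proves (b).

Under the tilt, $z\sim\mathcal N(S+V\theta,V)$. At each stage, let $\rho$ be this law conditioned on $\mathbb B$. The conditioning removes negligible mass, since $|S+V\theta|\le3v^{1/2}$.

One step changes the mean by $u\phi_i$, where $u=y_i-\theta\cdot\phi_i$, and the covariance by $-\phi_i\phi_i^T$. Put $\sigma^2=\phi_i^TV^{-1}\phi_i$ and $\zeta=\phi_i^TV^{-1}(z-S-V\theta)$, using the values before the step. On $\mathbb B$ we have $\sigma+|\zeta|\le Cr$. There the ratio of the new normal density to the old is
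$$\frac1{(1-\sigma^2)^{1/2}}\exp\Big\{-\frac{\sigma^2u^2-2u\zeta+\zeta^2}{2(1-\sigma^2)}\Big\}=1+u\zeta+\frac{(u^2-1)(\zeta^2-\sigma^2)}2+O\{r^3(1+|u|^3)\}.$$

Without clipping, $u$ would equal $e_i+\varepsilon_i$. Hence
$$E_iu=e_i+O(b^{-1-\delta}),\qquad E_iu^2=1+O(e_i^2+b^{-\delta}),\qquad E_i|u|^3\le Cb^{1-\delta}.$$
Since $rb\le1$, Lemma 2 applies with $\|d_i\|_\infty\le Cr(|e_i|+b^{-1-\delta})$. A pack has at most $b^2$ members. By the Cauchy–Schwarz inequality and (2.8), the divergence in Lemma 2 is at most
$$Cb^2r^2\Big(E\sum e_i^2+Nb^{-2-2\delta}\Big)\lesssim\beta^2 .$$
The initial density $\rho_0$ is $\mathcal N(v\theta,vI)$ conditioned on $\mathbb B$. Pinsker's inequality gives (a).

**The case $\delta>1$.** The packs may now be so small that their unknown third moments cannot be ignored. We avoid them by updating a density *linearly* in $y_i$. This is a discrete form of stochastic localization (Eldan (2013), Chen and Eldan (2022)). In this case
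$$E_i|y_i|^3\le C,\qquad E_iy_i^4\le Cb,\qquad E_iy_i^6\le Cb^3. \tag{2.11}$$

*The recursion.* Start from $\pi_0$, the law $\mathcal N(0,vI)$ conditioned on $\mathbb B$. If the current density $\pi$ has mean $S$ and covariance $V$, put
$$h_i(z)=\phi_i^TV^{-1}(z-S),\qquad \pi^+=(1+y_ih_i)\pi .$$
Then $\pi^+$ has mass one, and its mean and covariance are
$$S^+=S+y_i\phi_i,\qquad V^+=V+y_iM_i-y_i^2\phi_i\phi_i^T, \tag{2.12}$$
where $M_i=\int(z-S)(z-S)^Th_i\,d\pi$. Freeze the pack once $\sup_{\mathbb B}|\sum y_ih_i|>1$ or $\sum y_i^2>R^2b^2$.

We show by induction that $\sup_{\mathbb B}|h_i|\le C_1r$, where $C_1$ is $16$ times a uniform bound for $|\phi_i|$. Suppose this holds for the steps so far. Even if the last step froze the pack,
$$\sup_{\mathbb B}|y_ih_i|\le C_1R^{-2},\quad \sup_{\mathbb B}\Big|\sum y_ih_i\Big|\le1+C_1R^{-2},\quad \sum\sup_{\mathbb B}|y_ih_i|^2\le2C_1^2R^{-2}. \tag{2.13}$$
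For large $T$, therefore, $\pi$ is positive and $|\log(\pi/\pi_0)|\le2$. This gives $V\ge e^{-2}\operatorname{Cov}(\pi_0)\ge vI/8$, and the bound follows for the next $h_i$.

In the variable $z/(Rv^{1/2})$, the affine function $\sum y_ih_i$ has $D+1$ coefficients. Each has increments $O(R^{-2})$, total conditional variance $O(R^{-4})$ and total drift $O(b^2r\eta)=o(1)$. For $b^{-2}\sum y_i^2$, these three quantities are $O(1)$. Freedman's inequality bounds the probability of freezing by $Ce^{-cR^2}$, which is negligible.

*Closeness to a normal law.* At each stage put
$$\omega=T^{-1}+\sum\sup_{\mathbb B}|y_ih_i|^3\le1 .$$
This quantity increases along the pack. Split $\sum|y_i|^3$ into its compensator and a martingale. By (2.11), the final value satisfies
$$E\omega^2\le CT^{-2}+Cr^6(b^4+b^5)\lesssim v^{-1/2}. \tag{2.14}$$

Let $\gamma$ be the normal law with density proportional to
$$\exp\Big\{-\frac{|z|^2}{2v}+\sum\big(y_ih_i-\tfrac12y_i^2h_i^2\big)\Big\}.$$
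By (2.13), the sum is a concave quadratic bounded by $2$ on $\mathbb B$. Its gradient at the origin is thus $O(R^{-1}v^{-1/2})$, and its Hessian is $O(R^{-2}v^{-1})$. Hence $\gamma$ has mean $\mu$ with $|\mu|\le v^{1/2}$, and covariance $\Sigma$ with $vI/2\le\Sigma\le vI$.

The mass of $\gamma$ off $\mathbb B$ is negligible. Expanding the logarithms gives $d\pi/d\gamma=1+O(\omega)$ on $\mathbb B$. Therefore
$$\operatorname{KL}(\pi\,\|\,\gamma)\le\chi^2(\pi\,\|\,\gamma)\le C\omega^2. \tag{2.15}$$

For $0\le t\le1$, the same comparison holds between $\pi^{t\theta}\propto e^{t\theta\cdot z}\pi$ and the corresponding tilt of $\gamma$. So the moments of $z/v^{1/2}$ up to order three differ from bounded normal moments by $O(\omega)$. The third cumulants of $\pi^{t\theta}$ are consequently $O(v^{3/2}\omega)$. It follows that
$$\|M_i\|\le Cv^{1/2}\omega,\qquad \bar h_i:=\int h_i\,d\pi^\theta=\theta\cdot\phi_i+O(\eta^2v^{1/2}\omega). \tag{2.16}$$
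The second formula is Taylor's expansion of $t\mapsto\int h_i\,d\pi^{t\theta}$. This function vanishes at $0$, has derivative $\theta\cdot\phi_i$ there, and has a third cumulant as its second derivative.

*The admissible pair.* We represent the final $\pi$ by a Brownian martingale, in the spirit of Eldan *et al.* (2020). Two published results are used.

- The optimal quadratic transport map from a normal law to a law with a log-concave density relative to it is $1$-Lipschitz (Caffarelli (2000)).
- If $\gamma$ is normal with covariance at most $vI$, the squared quadratic Wasserstein distance from $\pi$ to $\gamma$ is at most $2v\operatorname{KL}(\pi\,\|\,\gamma)$ (Talagrand (1996)).

The density of $\pi$ relative to $\mathcal N(0,vI)$ is a product of positive affine functions on a ball, and so is log-concave. Since $\Sigma\ge vI/2$, the image of $\pi$ under $z\mapsto z/\sqrt2$ is log-concave relative to $\gamma$. The optimal map $\mathcal T$ from $\gamma$ to $\pi$ is therefore $\sqrt2$-Lipschitz.

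Let $S$ be the final mean and $B$ a standard Brownian motion in $\mathbb R^D$. Define
$$\xi=\mathcal T(\mu+\Sigma^{1/2}B_1)-S=\int_0^1\Gamma_t\,dB_t,\qquad A=\int_0^1\Gamma_t\Gamma_t^T\,dt .$$
Here $\Gamma_t$ is the conditional expectation, given $B_t$, of the derivative of $\xi$ with respect to $B_1$. Thus $\Gamma_t\Gamma_t^T\le2vI$, and the pair is admissible. Also $S+\xi\sim\pi$.

Write $E^0$ and $E^\theta$ for expectation over the untilted and tilted pair, given the data. The Itô isometry gives $E^0A=V$. Together with (2.15), it also gives
$$E^0\int_0^1\|\Gamma_t-\Sigma^{1/2}\|^2dt\le\int|\mathcal T(z)-z|^2\,d\gamma\le Cv\omega^2 .$$
So $E^0\|A-\Sigma\|^2\le Cv^2\omega^2$. Since $|\xi|\le2Rv^{1/2}$, the density of the tilt is $1+O(Rv^{1/2}\eta)$. Hence
$$E^\theta\|A-E^\theta A\|^2\le Cv^2\omega^2,\qquad \|E^\theta A-V\|\lesssim\eta v^{3/2}\omega. \tag{2.17}$$

*Proof of* (a). Put $F=\theta^TA\theta/2\in[0,1]$. If the tilted pair is reweighted by $e^F/E^\theta e^F$, then $z=S+\xi$ has law exactly $\pi^\theta$. The divergence of the actual conditional law of $z$ from $\pi^\theta$ is thus at most
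$$\log E^\theta e^F-E^\theta F\le C\operatorname{Var}^\theta F\le C\eta^4v^2\omega^2 .$$
By (2.14), the expected sum over packs is $\lesssim v^{1/2}T\eta^4\le\beta^2$. At a cost $\lesssim\beta$, we may therefore draw the $z_\alpha$ independently from the final densities $\rho=\pi^\theta$.

These densities evolve by $\rho^+=\rho\,(1+y_ih_i)/(1+y_i\bar h_i)$. So Lemma 2 applies with
$$d_i=(h_i-\bar h_i)\,E_i\frac{y_i}{1+y_i\bar h_i}.$$
The last expectation equals $E_iy_i-\bar h_iE_iy_i^2+O(\eta^2)$. By (2.10) and (2.16),
$$\|d_i\|_\infty\le Cr\{|e_i|+b^{-1-\delta}+\eta\lambda+\eta^2(1+v^{1/2}\omega)\}.$$
Use the Cauchy–Schwarz inequality within each pack, and then (2.8) and (2.14). The divergence in Lemma 2 is
$$\lesssim E\sum e_i^2+Tv^{-1-\delta}+T\eta^2\lambda^2+v^{1/2}T\eta^4\lesssim\beta^2 .$$
Again $\rho_0$ is $\mathcal N(v\theta,vI)$ conditioned on $\mathbb B$, and (a) follows.

*Proof of* (b). On $\Omega$, (2.12) gives
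$$\Xi=\sum\{(y_i^2-1)\phi_i\phi_i^T-y_iM_i\}+(V-A).$$
We bound the right-hand side on the whole probability space. Centre the $i$th term by $E_i$ and the last term by $E^\theta$. Let $\bar\Xi_\alpha$ be the sum of the conditional means removed from pack $\alpha$.

The centred terms of all packs form one martingale difference sequence, with the final terms placed after time $N$. By (2.11), (2.14), (2.16) and (2.17), the expected sum of their squared norms is
$$\lesssim(T/v)\{b^2(b+v^{1/2})+v^{3/2}\}\lesssim Tv^{1/2}.$$
By (2.2), $\|P_\ell\Psi_\alpha^*\|\le Ck_\ell^{1/2}$ and $|\Psi_\alpha g_\ell|\le C\eta_\ell$. The indices $\alpha_i$ are predictable, so the centred terms contribute $\lesssim Tv^{1/2}k_\ell\eta_\ell^2$ to the mean square in (b). By (2.5), this is $\lesssim T\beta^2$.

The same estimates and (2.10) give
$$E\|\bar\Xi_\alpha\|^2\lesssim v^2(\lambda^2+v^{-\delta}+\eta^2v^{1/2}).$$
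By (2.6), $\|\sum_\alpha\Psi_\alpha^*x_\alpha\|^2\le(T/v)\sum_\alpha|x_\alpha|^2$ for any vectors $x_\alpha$. The conditional means therefore contribute
$$\lesssim T^2\eta^2(\lambda^2+v^{-\delta}+\eta^2v^{1/2})\lesssim T\beta^2,$$
where we used $T\eta^2v^{-\delta}=(Tv^{-1-\delta})(v\eta^2)$. This proves Lemma 4 and completes the proof of Theorem 1. □

### 2.6 *Proof of Theorem 2*

Theorem 1(i) gives one inequality. For the other, consider the submodel with i.i.d. predictors, independent normal errors, and a fixed law for the observations off $\mathcal X$. It suffices to simulate this submodel from $W_n(m)$ within $Cn^{-c}$. Results of this type go back to Brown *et al.* (2002) and Reiß (2008). We derive the version needed here by reversing Lemma 1.

Start from $W_{2T+N}(m)$. Split off intensity $T$ to form $\hat m$ as in Step 2, and centre the remainder to get $W_{T+N}(g)$. Draw $N$ independent predictors and allocate them as in Step 3.

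Apply the inverse of the map in Lemma 3, with $J=TI+G$ and $J'=(T+N)I$. The spectral condition follows from (2.6). By (2.9), this yields $\mathcal N(J\bar g,J)$ with expected error $\lesssim\beta$.

That is the law of the sufficient statistic $Z_L+\sum_i\Psi_{\alpha_i}^*\phi_iy_i$ for independent variables $Z_L\sim\mathcal N(T\bar g,TI)$ and $y_i\sim\mathcal N(\theta_{\alpha_i}\cdot\phi_i,1)$. These variables can therefore be recovered by randomization. By (2.8), shifting the mean of each $y_i$ by $e_i$ costs $\lesssim\beta$. On $H_L^\perp$, reduce the intensity to $T$ by splitting.

Restoring the scale, the drift $\hat m$ and the part split off, we obtain $W_{2T}(m)$ and $N$ independent observations, with error $\lesssim\beta$.

Finally, estimate $m$ from $W_n(m)$ as in Step 2, and add a simulated white noise of intensity $2T_0$ with the estimated drift. By (2.1), this gives $W_{n+2T_0}(m)$ within $Cn^{-c}$. Apply the step just described along the sequence $T_j$ in reverse order. It produces $n$ observations, and the errors sum as in (2.3). □

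## 3. Unknown design density and variance function

### 3.1 *A data-driven reduction*

In an autoregression, $f$ depends on $m$ and cannot be treated as known. The next result covers this situation. Its constants may also depend on $t$.

**THEOREM 3.** *Assume* (A)–(C) *with $\delta\ge2$, $m\in\Theta$ and $s>s_*$. Suppose that $f$ and $\nu$ lie in the Hölder ball of order $t$ and radius $K$, where $p^2/(2s)<t\le s$. There is a randomization, depending only on $n,p,s,t,\delta,K$, with output $(\tilde w,Z)$ and the following property. Uniformly over the model, the output is within $Cn^{-c}$ of a pair for which $\|\tilde w-f/\nu\|_\infty\le Cn^{-c}$ and, given $\tilde w$, $Z$ is the white noise $W_n(m)$ with weight $\tilde w$.*

**PROOF.** The functions $F_0=f$, $F_1=mf$ and $F_2=(m^2+\nu)f$ have bounded Hölder norms of order $t$. Take $k=k_\ell\asymp n^{a'}$, where
$$\frac{p^2}{t(4s+2p)}<a'<\frac{2s}{4s+2p}.$$
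Choose a basis of $H_\ell$ that is orthonormal for Lebesgue measure, with each element $u$ supported on one cube. Estimate $\int uF_j$ by $n^{-1}\sum_iu(X_{i-1})Y_i^j$, for $j=0,1,2$. These estimates are unbiased. By (A)–(C) with $\delta\ge2$, their total mean square error is at most $Ck/n$.

Add independent $\mathcal N(0,kn^{2\epsilon-1})$ noise to each estimate, where $\epsilon>0$ is small. Jointly with $\mathcal F_n$, the result is within $Cn^{-\epsilon}$ of the true coefficients plus such noise. We may therefore work with the latter, which are independent of $\mathcal F_n$.

Outside an event of probability $1/n$, the resulting functions $\tilde F_j$ have uniform error at most
$$Ck^{-t/p}+Ckn^{\epsilon-1/2}\log n\le Cn^{-p/(4s+2p)-\epsilon},$$
provided $\epsilon$ is small enough. Let $\tilde f$ be $\tilde F_0$ clipped to $[K^{-1},K]$. Let $\tilde\nu$ be $\tilde F_2/\tilde f-(\tilde F_1/\tilde f)^2$, clipped in the same way, and put $\tilde w=\tilde f/\tilde\nu$.

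Conditionally on the added noise, these are working versions with $\lambda=Cn^{-p/(4s+2p)-\epsilon}$. The conclusion follows from (2.3). □

### 3.2 *Inference for partial derivatives*

Let $s>1$. In white noise, a local polynomial estimator of $\partial m(x)/\partial x_j$ is a known linear functional of $Z$. Its stochastic part is exactly a Gaussian process in $(x,j)$ with known covariance, and its bias has a known bound on $\Theta$. A quantile of the supremum of this process, added to the bias bound, gives a simultaneous band for the gradient with coverage at least $1-\alpha$.

Apply that band to the output of Theorem 1(i) or Theorem 3. Under the assumptions of the theorem used, its coverage is at least $1-\alpha-Cn^{-c}$, uniformly over the error laws and the dependence. In the same way, any white noise test of whether the partial derivatives are constant keeps its level and its whole power function on $\Theta$, up to $Cn^{-c}$.

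## Appendix: Proofs of the two general lemmas

**PROOF OF LEMMA 2.** For each fixed $z=(z_\alpha)$, the process
$$U_j(z)=\prod_\alpha\rho_j^\alpha(z_\alpha)\Big/\prod_{i\le j}\{1+d_i(z_{\alpha_i})\}$$
is a positive martingale. So $U_N(z)\,dP\,dz$ is a probability measure under which $(\mathcal F_0,z)$ has the stated product law. The actual joint law has density $\prod_i\{1+d_i(z_{\alpha_i})\}$ with respect to it.

Divergence decreases on passing to marginals, and $\log(1+x)\le x$. The required divergence is therefore at most $\sum_iE\int d_i\rho_N^{\alpha_i}$. Now $\int d_i\rho_{i-1}^{\alpha_i}=0$, and for $j\ge i$,
$$E\int d_i(\rho_j^{\alpha_i}-\rho_{j-1}^{\alpha_i})=E\,1_{\{\alpha_j=\alpha_i\}}\int d_id_j\rho_{j-1}^{\alpha_i}\le E\,1_{\{\alpha_j=\alpha_i\}}\|d_i\|_\infty\|d_j\|_\infty .$$
Summing over $i\le j$ proves the lemma. □

**PROOF OF LEMMA 3.** The operator $M=J'^{-1/2}JJ'^{-1/2}$ has spectrum in $[1/4,4]$. Let $M=U^*U$ be its block Cholesky factorization, in which $U$ preserves every $H_\ell$ and has symmetric positive definite diagonal blocks.

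Put $g'=J'^{1/2}g$. The map $(U^*)^{-1}J'^{-1/2}$ carries $\mathcal N(Jg,J)$ to $\mathcal N(Ug',I)$, which is within $\|(U-I)g'\|$ of $\mathcal N(g',I)$. Multiplication by $J'^{1/2}$ carries the last law to $\mathcal N(J'g,J')$.

Write the compressions of $M$ and $U$ to $H_\ell$ in blocks corresponding to $H_{\ell-1}$ and its orthogonal complement. Then
$$M_{11}=U_{11}^*U_{11},\qquad M_{12}=U_{11}^*U_{12},\qquad M_{22}=U_{12}^*U_{12}+U_{22}^2 .$$
For $u$ in that complement, $\|U_{12}u\|\le2\|M_{12}u\|$. Since $U_{22}$ is positive definite and $\|U_{12}\|\le2$,
$$\|(U_{22}-I)u\|\le\|(U_{22}^2-I)u\|\le\|(M_{22}-I)u\|+2\|U_{12}u\| .$$
Thus $\|(U-I)u\|\le7\|P_\ell(M-I)u\|$. Take $u=J'^{1/2}g_\ell$, use that $J'$ commutes with $P_\ell$, and sum over $\ell$. □
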